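# Optimal Individual Guarantees for Multitask Regression and Bandits without Eigenvalue or Diversity Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

A source that contributes data to a joint analysis wants a guarantee on its own error. Suppose that $M$ tasks have $d$-dimensional parameters, each differing from a global one in at most $s$ coordinates. Known individual guarantees are governed by the effective dimension $s+d/M$. They require well-conditioned covariates in regression and diverse contexts in bandits.

We determine the minimax individual guarantees without these conditions. For arbitrary designs and sample sizes, the effective dimension is $\sqrt{sd}+d/M$. All but $\sqrt{d/s}$ tasks, identifiable from the covariates alone, attain $\sqrt{sd}$. Honest confidence sets have a different rate, $s+(sd)^{1/3}+d/M$. For contextual bandits with arbitrary sub-Gaussian contexts, the individual regret is $(sd)^{1/4}\sqrt T+(d/M)^{1/3}T^{2/3}$, capped at the single-task rate. If the tasks share a context distribution, the first term becomes $\sqrt{sT}$ for expected regret and $s^{2/5}T^{3/5}$ for the realized regret of the worst-off task. All rates hold up to logarithmic factors and have matching lower bounds when $s\ge\ln M$.

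## 1 Introduction

Hospitals, stores and school systems often face related prediction problems, and each holds little data. A useful model of their relationship is *sparse heterogeneity*: the parameter $\beta_m\in\mathbb R^d$ of task $m\in[M]$ differs from a dense global parameter in at most $s$ coordinates (Bastani, 2021; Xu and Bastani, 2021).

Huang et al. (2023) obtained optimal *individual* guarantees in this model. With $n$ samples per task, every task has squared error $\widetilde O((s+d/M)/n)$. In contextual bandits, every task has regret $\widetilde O(d+\sqrt{(s+d/M)T})$.

These results assume that each task observes every direction of $\mathbb R^d$ and, in bandits, that greedy play explores every direction. Both assumptions often fail. Hospitals order different tests, stores stock different products, and a treatment that is promising at one site may be clearly inferior at another.

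The assumptions affect the answer. Let the features be the $d=q^2+q+1$ points of a projective plane and let the tasks be its $M=d$ lines. Each task observes the $q+1$ coefficients on its line with unit noise. Take $s=1$, so that $s+d/M=2$. Now give the global parameter arbitrary values on one line and zeros elsewhere. Every other line meets this line in one point, and can cancel that coordinate with its one deviation. The other tasks then reveal nothing, so the minimax risk of each task exceeds $\sqrt d$.

This raises the question of what collaboration can guarantee to an individual task when its covariates are unrestricted. We answer it for estimation, inference and bandits. In particular, the example above is essentially the worst case, so almost every task gains a polynomial factor over the single-task bound $d$ under every design.

### 1.1 Contributions

- **Linear regression.** We give an estimator whose risk on each task is bounded by an explicit function of the designs (Theorem 1). The bound recovers the squared-error rate of Huang et al. under their conditions. Over arbitrary designs it yields $\sqrt{sd}+d/M$, which is optimal. We also find the optimal interpolation between the two rates (Theorems 2 and 3).
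- **Inference.** We construct task-wise confidence balls of optimal size. They need no eigenvalue condition and no lower bound on the size of the deviations (Theorem 4).
- **Contextual bandits.** We find the minimax individual regret without diversity, under three criteria (Theorems 5 and 6). The exponents $2/3$ and $3/5$ appear. For $T\ge dM^2$, collaboration brings no worst-case gain beyond logarithmic factors, even if $s=1$ and all tasks have the same context distribution.

| Quantity | With eigenvalue or diversity conditions (Huang et al.) | Without them (this paper) |
|---|---|---|
| Individual risk | $s+d/M$ | $\sqrt{sd}+d/M$ |
| Squared diameter of confidence sets | not given | $s+(sd)^{1/3}+d/M$ |
| Individual regret | $\sqrt{(s+d/M)T}$ | $(sd)^{1/4}\sqrt T+(d/M)^{1/3}T^{2/3}$ |
| Individual regret, common context law | $\sqrt{(s+d/M)T}$ | $\sqrt{sT}+(d/M)^{1/3}T^{2/3}$ |
| Largest realized regret, common context law | not given | $s^{2/5}T^{3/5}+(d/M)^{1/3}T^{2/3}$ |

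**Table 1.** Rates up to logarithmic factors. The first two rows are in units of $\sigma_m^2/n_m$. In the last column, the first three rows are averages of the tasks' guarantees, and regrets are capped at $\min\{T,\sqrt{dT}\}$.

The results have three limitations. Our procedures search over supports and do not run in polynomial time. The lower bounds involving $sd$ or $T^{3/5}$ assume $s\ge\ln M$, although no upper bound does. In the bandit results, the number of arms is fixed and every task acts in every round.

### 1.2 Related Works

**Multitask Linear Regression.** Common-plus-sparse models appear in distributed compressed sensing (Baron et al., 2009), data sharing (Asiaee et al., 2018) and personalization (Pal et al., 2022). Li and Li (2026) give sharp rates for the error summed over tasks. These works use isotropic or well-conditioned designs, as do Xu and Bastani (2021) and Huang et al. (2023).

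The closest work without eigenvalue conditions is Kim (2026), who studies $\ell_2$-close tasks with outliers. That paper obtains individual gains under a balancedness condition and falls back to the single-task rate otherwise. We use a version of its balancedness constant and determine the optimal dependence on it under sparse heterogeneity.

**Confidence Sets.** For an unrestricted mean in $\mathbb R^d$, an honest confidence ball has squared radius at least of order $\sqrt d$ (Li, 1989; Baraud, 2004). Our construction uses risk estimation, as that literature does, and uses other tasks to go below this barrier. The shorter coordinate-wise intervals of Huang et al. require nonzero deviations to be separated from zero.

**Contextual Bandits.** We build on SquareCB (Foster and Rakhlin, 2020) and on exponential weights for sparse regression (Gerchinovitz, 2013). Raghavan et al. (2018), Jung et al. (2020) and Baek and Farias (2021) study how the cost of exploration is divided among groups in other models. Hao et al. (2020) use an informative but costly arm to prove a $T^{2/3}$ lower bound for a single sparse bandit. Huang et al. present their diversity condition as a simplification. Theorem 6 shows that their regret bound is unattainable without it.

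### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $G^+$ for the pseudoinverse, and $\operatorname{pos}(G)$ for the number of positive eigenvalues of a symmetric matrix. Throughout, $1\le s\le d$ and
$$\bar s:=s\ln(ed/s),\qquad\text{so that}\qquad \ln\tbinom ds\le\bar s\le d.$$
The constants $c,C$, and those hidden in $\lesssim$, are absolute. In the bandit results they may depend on the number of arms. The symbols $\widetilde O$ and $\widetilde\Omega$ also hide logarithmic factors.

## 2 Multitask Linear Regression

Task $m$ observes
$$Y_m=X_m\beta_m+\varepsilon_m,\qquad \varepsilon_m\sim N(0,I_{n_m}),$$
independently across tasks. Known noise levels $\sigma_m$ are covered by rescaling. The designs $X_m\in\mathbb R^{n_m\times d}$ are arbitrary fixed matrices. We make one assumption.

**Condition 1 (Sparse heterogeneity).** There is $\beta^\star\in\mathbb R^d$ with $\|\beta_m-\beta^\star\|_0\le s$ for all $m$. We write $\Theta_s$ for the set of such $\beta=(\beta_m)_{m=1}^M$.

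Since $\beta_m$ need not be identifiable, we estimate $\theta_m:=X_m\beta_m$. The individual minimax risk is
$$\mathcal R_m:=\inf_{\widehat\theta_m}\sup_{\beta\in\Theta_s}\mathbb E\|\widehat\theta_m-\theta_m\|^2,$$
where $\widehat\theta_m$ may use the data of all tasks. A task on its own has minimax risk $\operatorname{rank}(X_m)$, which can equal $d$.

Let $G_m:=X_m^\top X_m$ and $G_A:=\sum_{j\in A}G_j$. For a *pool* $A\subseteq[M]$ containing $m$, define
$$\ell_m(A):=\operatorname{tr}(G_mG_A^+),\qquad \nu_m(A,k):=\mathbb E\operatorname{pos}(G_m-G_{j_1}-\dots-G_{j_k}).$$
Here the *panel* $j_1,\dots,j_k$ consists of independent uniform draws from $A$. The leverage $\ell_m(A)$ is the risk of pooled least squares when $s=0$, and $\sum_{m\in A}\ell_m(A)\le d$. The quantity $\nu_m(A,k)$ counts the directions in which task $m$ has more information than the panel.

### 2.1 Algorithm Overview

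Let $\mathrm{LS}_A(Y)$ be the point of $\{(X_j\beta_j)_{j\in A}:\beta\in\Theta_s\}$ nearest to $(Y_j)_{j\in A}$. Ties are broken by a fixed ordering of the supports.

> **Algorithm 1: Pooled fit with a panel correction**
>
> **Input:** a task $m$, a pool $A\ni m$, and a panel size $k\ge1$.
>
> 1. Draw a standard Gaussian vector $\varepsilon'$. Set $Y'=Y+\varepsilon'$ and $Y''=Y-\varepsilon'$.
> 2. Compute $\widetilde\theta=\mathrm{LS}_A(Y')$.
> 3. Draw a panel $j_1,\dots,j_k$ and stack its designs into $X_J$. Using Lemma A.2, write $X_m=LX_J+F$ with $\|L\|_{\rm op}\le1$ and $\operatorname{rank}F\le\operatorname{pos}(G_m-X_J^\top X_J)$.
> 4. Form the set
> $$\mathcal U=\{Fu+X_mv_0-L(X_{j_i}v_i)_{i=1}^k:\ u\in\mathbb R^d,\ \|v_0\|_0,\dots,\|v_k\|_0\le2s\}.$$
>
> **Output:** the point $\widehat\theta_m$ of $\widetilde\theta_m+\mathcal U$ nearest to $Y_m''$.

Step 1 is the standard way to create two independent copies of Gaussian data, each with noise variance 2. The pooled fit is accurate on average, but its error may be concentrated on task $m$. A random panel is unlikely to carry much of that error. Sparse heterogeneity then forces the error on task $m$ to lie near $\mathcal U$, and this set is small enough for task $m$ to search with its own data.

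### 2.2 Analysis of Estimation Error

**Theorem 1 (Error bound for every design).** Algorithm 1 satisfies
$$\sup_{\beta\in\Theta_s}\mathbb E\|\widehat\theta_m-\theta_m\|^2\le C\{\ell_m(A)+\nu_m(A,k)+k\bar s\}.$$
Consequently $\mathcal R_m\le C\rho_m$, where
$$\rho_m:=\min_{A\ni m,\ k\ge1}\{\ell_m(A)+\nu_m(A,k)+k\bar s\}.$$

The number $\rho_m$ depends only on $s$ and the designs, so it is available before any response is collected.

Call the designs *$B$-balanced* if $G_m\preceq B\,G_{[M]}/M$ for all $m$. Every collection of designs is $M$-balanced.

**Theorem 2 (Universal individual guarantees).**

(a) For all designs and every nonempty $A\subseteq[M]$,
$$\frac1{|A|}\sum_{m\in A}\rho_m\le\frac d{|A|}+4\sqrt{\bar sd}.$$
In particular, fewer than $\sqrt{d/\bar s}$ tasks have $\rho_m>5\sqrt{\bar sd}$.

(b) If the designs are $B$-balanced with $B\ge1$, then every task satisfies
$$\rho_m\le\ell_m([M])+CB\bar s\ln(ed/s).$$

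The bound on the number of exceptional tasks in (a) does not depend on $M$. Some exceptions are unavoidable, since a task may be the only one to observe its features.

**Remark 1 (Comparison with Huang et al.).** Suppose that $\mu n_jI\preceq G_j\preceq\mu' n_jI$ for all $j$. Let $N=\sum_jn_j$ and suppose that $\sqrt{n_{\max}}\sum_j\sqrt{n_j}\le c_{\rm s}N$, as in their sample size condition. The tasks with $n_j\ge n_{\max}/(4c_{\rm s}^2)$ then hold at least half of the samples. Take these tasks and $m$ as the pool, with $k=\lceil4c_{\rm s}^2\mu'/\mu\rceil$. Then $\nu_m=0$ and $\rho_m=O(\bar s+dn_m/N)$. Dividing by $\mu n_m$ gives their rate for the squared $\ell_2$ error.

### 2.3 Lower Bound

**Theorem 3 (Minimax lower bound).** Let $s\ge\ln M$ and $1\le B\le M$. There are $B$-balanced designs with diagonal Gram matrices such that every task satisfies
$$\mathcal R_m\ge c\left(\frac dM+\min\{Bs,\sqrt{sd}\}\right).$$

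Theorems 1–3 show that, for $s\ge\ln M$, the largest value of $M^{-1}\sum_m\mathcal R_m$ over $B$-balanced designs is $d/M+\min\{Bs,\sqrt{sd}\}$, up to logarithmic factors. Over all designs it is $d/M+\sqrt{sd}$, because $\sqrt{sd}\le Ms+d/M$.

The order of the supremum and the average matters here. At each fixed $\beta$, the pooled fit has average risk $O(\bar s+d/M)$ under every design (Lemma B.1). Which tasks bear that error depends on the unknown $\beta$, so the average gives no guarantee to a named task.

### 2.4 Inference for Task-wise Parameters

After seeing the responses, a task can certify more than it could be promised beforehand. Call random sets $\mathcal C_1,\dots,\mathcal C_M$ *honest at level $\alpha$* if $\mathbb P_\beta(\theta_m\in\mathcal C_m)\ge1-\alpha$ for all $m$ and all $\beta\in\Theta_s$. Define their size as
$$\sup_{\beta\in\Theta_s}\frac1M\sum_{m=1}^M\mathbb E_\beta\operatorname{diam}(\mathcal C_m)^2.$$

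**Theorem 4 (Optimal confidence sets).** Let $0<\alpha\le1/4$ and $t=\ln(3/\alpha)$.

(a) For all designs, there are honest balls of size at most $C\{d/M+\bar s+(t\bar sd)^{1/3}+t\}$.

(b) If $s\ge\ln M$, there are designs for which all honest sets have size at least $c\{d/M+s+(sd)^{1/3}\}$.

The proofs for this section are in Appendix B.

## 3 Linear Contextual Bandit

We use the Model-C setting of Huang et al., with all tasks active. Fix $K\ge2$ and let $d\ge2$. In round $t\in[T]$, task $m$ observes contexts $(x^{(m)}_{t,a})_{a\in[K]}$ drawn from a law $\mathcal D_m$, independently across rounds and tasks. All tasks choose their arms simultaneously, using the shared history. Task $m$ chooses $a_t^{(m)}$ and receives $\langle x^{(m)}_{t,a_t^{(m)}},\beta_m\rangle$ plus independent $N(0,1)$ noise.

**Condition 2 (Boundedness and sub-Gaussianity).** We have $\beta\in\Theta_s$ and $\|\beta_m\|\le1$ for all $m$. Each context satisfies $\mathbb E\exp(\langle x^{(m)}_{t,a},v\rangle^2/4)\le2$ for all unit vectors $v$.

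The realized regret of task $m$ and its individual guarantee are
$$\mathrm{Reg}_m:=\sum_{t=1}^T\max_a\big\langle x^{(m)}_{t,a}-x^{(m)}_{t,a_t^{(m)}},\beta_m\big\rangle,\qquad R_m:=\sup_\beta\mathbb E\,\mathrm{Reg}_m.$$
Suprema range over parameters satisfying Condition 2. We set $\Lambda:=\ln(eMdT)$ and
$$\Psi(u):=\min\left\{T,\ \sqrt{dT},\ u+(d/M)^{1/3}T^{2/3}\right\}.$$

### 3.1 Algorithm Overview

Let $[\cdot]$ denote clipping to $[-H,H]$, where $H=C\sqrt\Lambda$. Given an offset $f:\mathbb R^d\to\mathbb R$ and a prior $\pi$ on $\mathbb R^d$, the exponential weights forecaster $\mathrm{EW}(f,\pi)$ predicts
$$\int[f(x)+\langle x,b\rangle]\,\pi_t(db),\qquad \pi_t(db)\propto\exp\Big(-\frac1{8H^2}\sum_{i<t}\big([f(x_i)+\langle x_i,b\rangle]-[y_i]\big)^2\Big)\pi(db).$$

Given predictions $\widehat y_a$ with maximizer $\widehat a$, SquareCB with parameter $\gamma$ plays each $a\ne\widehat a$ with probability $1/\{K+\gamma(\widehat y_{\widehat a}-\widehat y_a)\}$, and otherwise plays $\widehat a$.

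Let $\mathcal N_u$ be a $1/(MT)$-net of $\{b:\|b\|_0\le u,\ \|b\|\le2\}$ with $\ln|\mathcal N_u|\le Cu\Lambda$.

> **Algorithm 2: Multitask bandits with designated explorers**
>
> **Input:** a number of explorers $g$, an exploration length $n\le T$, and a tuning parameter $D$.
>
> 1. Draw a uniformly random set $A$ of $g$ tasks. These *explorers* play uniformly in rounds $1,\dots,n$. All tasks play uniformly in round 1.
> 2. For $\tau=1,2,4,\dots$, build $(f,\pi)$ from the explorers' first $\min\{n,\tau\}$ rounds. In the epoch $\tau<t\le\min\{2\tau,T\}$, each task that is not exploring runs a fresh copy of SquareCB on its own rewards, with forecaster $\mathrm{EW}(f,\pi)$ and $\gamma=\Lambda^{-1}\sqrt{\tau/D}$.

There are two constructions of $(f,\pi)$.

**Construction I (arbitrary laws).** Let $(Z_j,Y_j)$ be the design and rewards of explorer $j$. For $v\in(\mathcal N_{2s})^A$, set
$$V=I+\sum_{j\in A}Z_j^\top Z_j,\qquad \widehat b_v=V^{-1}\sum_{j\in A}Z_j^\top(Y_j-Z_jv_j).$$
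Take $f=0$, and let $\pi$ be the uniform mixture of the laws $N(\widehat b_v,V^{-1})$. Each $v$ is a guess of how the explorers differ from the task being served.

**Construction II (common law).** Define a batch procedure $\mathrm{Fit}_u$ on $N$ observations. It shuffles them, runs $\mathrm{EW}(0,\mathrm{Unif}(\mathcal N_u))$ on the first $\lceil N/2\rceil$, and averages the prediction functions used.

Let $\widehat\phi$ be $\mathrm{Fit}_d$ applied to all exploration data. Fix $j_0\in A$ and set $\widehat\psi_{j_0}=0$. For every other $j\in A$, merge the data of $j$ with the data of $j_0$, negating the rewards of $j_0$. Let $\widehat\psi_j$ be twice the output of $\mathrm{Fit}_{2s}$ on the merged data. Draw a panel $j_1,\dots,j_k$ from $A$ and set
$$f=\widehat\phi+\frac1k\sum_{i=1}^k\widehat\psi_{j_i}-\frac1g\sum_{j\in A}\widehat\psi_j,\qquad \pi=\mathrm{Unif}(\mathcal N_{(k+1)s}).$$

This offset estimates the panel's average reward function. A larger panel gives a more accurate offset but leaves a less sparse correction. The trade-off is that of Maurey's empirical method (Pisier, 1981).

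### 3.2 Regret Analysis

**Theorem 5 (Individual regret upper bounds).** Under Condition 2, each of the following is attained by an algorithm that knows $s$ and $T$ but not the context laws.

(a) For arbitrary $\mathcal D_1,\dots,\mathcal D_M$,
$$\frac1M\sum_mR_m=\widetilde O\big(\Psi((sd)^{1/4}\sqrt T)\big).$$

(b) If $\mathcal D_1=\dots=\mathcal D_M$, then $\max_mR_m=\widetilde O\big(\Psi(\sqrt{sT})\big)$.

(c) If $\mathcal D_1=\dots=\mathcal D_M$, then
$$\sup_\beta\mathbb E\max_m\mathrm{Reg}_m=\widetilde O\big(\Psi(s^{2/5}T^{3/5})\big).$$

In (a) and (b), a few randomly chosen tasks explore throughout the horizon. Criterion (c) penalizes this, and its algorithm has every task explore briefly.

### 3.3 Lower Bound

Let $\mathcal D^\circ$ be the law under which arm 1 has context $0$ and all other arms have context $(1,z)$, where $z\sim N(0,I_{d-1})$.

**Theorem 6 (Individual regret lower bounds).** The following hold for every algorithm, even one that knows the context laws.

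(a) If $s\ge\ln M$, then for suitable laws satisfying Condition 2,
$$\frac1M\sum_mR_m=\widetilde\Omega\big(\Psi((sd)^{1/4}\sqrt T)\big).$$

(b) If all laws equal $\mathcal D^\circ$, then $\frac1M\sum_mR_m=\widetilde\Omega\big(\Psi(\sqrt{sT})\big)$.

(c) If all laws equal $\mathcal D^\circ$ and $s\ge\ln M$, then
$$\sup_\beta\mathbb E\max_m\mathrm{Reg}_m=\widetilde\Omega\big(\Psi(s^{2/5}T^{3/5})\big).$$

The $T^{2/3}$ term arises because one deviating coefficient can make an arm competitive for one task and costly for all others.

The $T^{3/5}$ term arises because many short explorations cannot replace a few long ones. If each task explores $n$ times, sparse deviations of magnitude about $n^{-1/2}$ can hide a shift of $\ell_1$ norm about $s/\sqrt n$ in the global parameter. This effect persists with very many tasks. For $(d/s)^2\le M\le e^s$, the rate in (c) is $s^{2/5}T^{3/5}$ throughout $s\le T\le d^5/s^4$.

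The proofs for this section are in Appendix C.

## 4 Conclusion

Sparse heterogeneity supports individual guarantees without eigenvalue or diversity conditions, at rates different from the familiar ones. In regression, the additional cost comes from deviations of other tasks that align against one task. In bandits, tasks must also pay for the information they give each other.

Open problems include the rates when $\ln M\gg s$, a characterization of $\mathcal R_m$ for each fixed design, and the guarantees achievable in polynomial time.

## Appendix A: Technical Lemmas

We use the following standard facts.

- **(F1)** An $n\times r$ standard Gaussian matrix has operator norm at most $\sqrt n+\sqrt r+\sqrt{2t}$ with probability at least $1-e^{-t}$ (Davidson and Szarek, 2001).
- **(F2)** If $\xi\sim N(0,\Sigma)$, then $\|\xi\|^2\ge\operatorname{tr}\Sigma-2\|\Sigma\|_F\sqrt t$ with probability at least $1-e^{-t}$ (Laurent and Massart, 2000).
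- **(F3)** For symmetric matrices, $\operatorname{tr}e^{S+S'}\le\operatorname{tr}(e^Se^{S'})$ (Golden–Thompson).
- **(F4)** A polynomial $P$ of degree at most $p$ satisfies $\max_{[-h,h]}|P'|\le(p^2/h)\max_{[-h,h]}|P|$ (Markov).

**Lemma A.1 (Least squares over a union of subspaces).** Let $Z=f+\xi$ with $\xi\sim N(0,2I)$. Let $\mathcal U$ be a union of $N$ subspaces of dimension at most $D$, where $D\ge1$. Let $\widehat f$ be a point of $\mathcal U$ nearest to $Z$. With probability at least $1-e^{-t}$,
$$\|\widehat f-f\|^2\le C\{\operatorname{dist}(f,\mathcal U)^2+D+\ln N+t\}.$$
The same bound without $t$ holds in expectation.

*Proof.* Let $f_0\in\mathcal U$ be nearest to $f$. Expanding $\|Z-\widehat f\|^2\le\|Z-f_0\|^2$ gives $\|\widehat f-f_0\|^2\le2\langle Z-f_0,\widehat f-f_0\rangle$. Hence
$$\|\widehat f-f_0\|\le2\|f-f_0\|+2\max_U\|P_{U+\mathbb Rf_0}\xi\|,$$
where $U$ ranges over the subspaces and $P$ denotes orthogonal projection. Apply (F1) with one column and a union bound. Integrating the tail gives the expectation bound. ∎

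**Lemma A.2 (Factorization).** For matrices $X,Z$ with $d$ columns, one can write $X=LZ+F$ with $\|L\|_{\rm op}\le1$ and $\operatorname{rank}F\le\operatorname{pos}(X^\top X-Z^\top Z)$.

*Proof.* Let $E$ be the span of the eigenvectors of $X^\top X-Z^\top Z$ with nonpositive eigenvalues. Then $\|Xv\|\le\|Zv\|$ on $E$, so $Zv\mapsto Xv$ is a well-defined contraction on $ZE$. Extend it by zero on $(ZE)^\perp$ to obtain $L$. The matrix $F=X-LZ$ vanishes on $E$. ∎

The next lemma is a martingale form of the exponential weights bound (Cesa-Bianchi and Lugosi, 2006).

**Lemma A.3 (Online regression).** Let $\mathcal F_{t-1}\subseteq\mathcal G_t\subseteq\mathcal F_t$ be $\sigma$-fields. Suppose that $x_t$ is $\mathcal G_t$-measurable, $y_t$ is $\mathcal F_t$-measurable, and $f$, $\pi$ and a second law $\pi'$ are $\mathcal F_0$-measurable. Write
$$\mu_t=\mathbb E[y_t\mid\mathcal G_t],\qquad \mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}],\qquad e_t(b)=f(x_t)+\langle x_t,b\rangle.$$
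There is a random variable $\zeta$ with $\mathbb Ee^\zeta\le1$ such that the predictions $\widehat y_t$ of $\mathrm{EW}(f,\pi)$ satisfy
$$\sum_t\mathbb E_t(\widehat y_t-\mu_t)^2\lesssim\sum_t\mathbb E_t\int(e_t-\mu_t)^2d\pi'+H^2\{\mathrm{KL}(\pi'\|\pi)+\zeta_+\}+\sum_t\mathbb E_t(|y_t|-H)_+^2.$$

*Proof.* Put $\delta_t=(\widehat y_t-[y_t])^2-\int([e_t]-[y_t])^2d\pi'$. The map $u\mapsto\exp(-(u-[y_t])^2/(8H^2))$ is concave on $[-H,H]$. By Jensen's inequality and telescoping,
$$\sum_t(\widehat y_t-[y_t])^2\le-8H^2\ln\int\exp\Big(-\frac1{8H^2}\sum_t([e_t]-[y_t])^2\Big)d\pi.$$
The variational formula for relative entropy then gives $\sum_t\delta_t\le8H^2\mathrm{KL}(\pi'\|\pi)$.

Let $\mu_t'=\mathbb E([y_t]\mid\mathcal G_t)$, $P_t=\mathbb E_t(\widehat y_t-\mu_t')^2$ and $Q_t=\mathbb E_t\int([e_t]-\mu'_t)^2d\pi'$. Then
$$\mathbb E_t\delta_t=P_t-Q_t,\qquad|\delta_t|\le4H^2,\qquad\mathbb E_t\delta_t^2\le32H^2(P_t+Q_t).$$
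Take $\lambda=1/(64H^2)$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, we have $\mathbb E_te^{-\lambda\delta_t}\le e^{-\lambda(P_t-3Q_t)/2}$. Hence $\zeta=\lambda\sum_t\{(P_t-3Q_t)/2-\delta_t\}$ satisfies $\mathbb Ee^\zeta\le1$, and
$$\sum_tP_t\le3\sum_tQ_t+16H^2\mathrm{KL}(\pi'\|\pi)+128H^2\zeta.$$
Finally, $|[e_t]-\mu_t'|\le|e_t-\mu'_t|$ and $\mathbb E_t(\mu_t-\mu'_t)^2\le\mathbb E_t(|y_t|-H)_+^2$. ∎

The last lemma follows the moment-matching method of Cai and Low (2011). Kotekal and Gao (2025) study the related problem of a location hidden by sparse shifts.

**Lemma A.4 (Hiding a sign).** Let $0<\Delta\le h$ and let $p\ge1$ be an integer. There are laws $\lambda_\pm$ on $[-h,h]$ with $\lambda_\pm(\{\pm\Delta\})\ge1-p^2\Delta/h$ and
$$\mathrm{TV}\big(\lambda_+*N(0,h^2),\ \lambda_-*N(0,h^2)\big)\le(p!)^{-1/2}.$$

*Proof.* By scaling, take $h=1$. By (F4), every odd polynomial $P$ of degree at most $p$ satisfies $|P(\Delta)|\le p^2\Delta\max_{[-1,1]}|P|$. The Hahn–Banach and Riesz theorems give a signed measure on $[-1,1]$, of total variation norm at most $p^2\Delta$, that integrates each such $P$ to $P(\Delta)$.

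Add its negative part to the reflection of its positive part. The resulting positive measure integrates each such $P$ to $-P(\Delta)$. Add a unit mass at $\Delta$ and normalize to obtain $\lambda_+$. Its odd moments vanish up to order $p$, so its reflection $\lambda_-$ has the same first $p$ moments.

The density of $\lambda_\pm*N(0,1)$ relative to $N(0,1)$ is $\sum_l(\int u^l\,d\lambda_\pm)\mathrm{He}_l/l!$, where $\mathrm{He}_l$ are the Hermite polynomials. Cauchy–Schwarz and orthogonality bound the total variation distance by $(\sum_{l>p}1/l!)^{1/2}\le(p!)^{-1/2}$. ∎

## Appendix B: Results on Linear Regression

### B.1 Lemma B.1 and its Proof

**Lemma B.1 (Error of the pooled fit).** For data with noise variance 2, we have $\mathrm{LS}_A(Y)-(\theta_j)_{j\in A}=\xi+b$, where:

1. $\xi$ and $b$ are independent.
2. $\xi_m\sim N(0,2H_m)$, with $0\preceq H_m\preceq I$ and $\operatorname{tr}H_m=\ell_m(A)$.
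3. $b_j=X_j(u+v_j)$ for all $j\in A$, for some $u\in\mathbb R^d$ and $2s$-sparse vectors $v_j$.
4. $\mathbb E\|b\|^2\le C|A|\bar s$, and $\|b\|^2\le C(|A|\bar s+t)$ with probability at least $1-e^{-t}$.

*Proof.* Let $\mathcal M$ be the set over which $\mathrm{LS}_A$ minimizes. Let $P$ be the orthogonal projection onto $\{(X_ju)_{j\in A}:u\in\mathbb R^d\}$. The set $\mathcal M$ is invariant under translation by this subspace. Therefore $\mathrm{LS}_A(Y)=PY+w$, where $w$ is the point of $(I-P)\mathcal M\subseteq\mathcal M$ nearest to $(I-P)Y$.

Set $\xi=P(Y-\theta)$ and $b=w-(I-P)\theta$. They depend on orthogonal components of the noise, which proves claim 1. The $m$-th diagonal block of $P$ is $H_m=X_mG_A^+X_m^\top$, which proves claim 2. The vector $b$ is a difference of two points of $\mathcal M$, which proves claim 3.

The set $(I-P)\mathcal M$ contains $(I-P)\theta$. It is a union of at most $e^{|A|\bar s}$ subspaces of dimension at most $|A|s$. Lemma A.1, applied in the range of $I-P$, proves claim 4. ∎

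### B.2 Proof of Theorem 1

Apply Lemma B.1 to $\widetilde\theta$, and let $b_J=(b_{j_i})_{i=1}^k$. Since $X_m=LX_J+F$,
$$b_m-Lb_J=Fu+X_mv_m-L(X_{j_i}v_{j_i})_{i=1}^k\in\mathcal U.$$
The set $\mathcal U$ is symmetric and $L$ is a contraction, so
$$\operatorname{dist}(\theta_m-\widetilde\theta_m,\mathcal U)\le\|\xi_m\|+\|b_J\|.$$
We have $\mathbb E\|\xi_m\|^2=2\ell_m(A)$. The panel is independent of $b$, so
$$\mathbb E\|b_J\|^2=\frac k{|A|}\mathbb E\|b\|^2\le Ck\bar s.$$

The set $\mathcal U$ is a union of at most $e^{2(k+1)\bar s}$ subspaces of dimension at most $\operatorname{rank}F+2(k+1)s$. Also, $\mathbb E\operatorname{rank}F\le\nu_m(A,k)$. Condition on $Y'$ and the panel, apply Lemma A.1 to $Y_m''-\widetilde\theta_m$, and take expectations. ∎

### B.3 Proof of Theorem 2

**Part (a).** We use the exchangeability argument for leverage scores of Cohen et al. (2015). Draw $j_0,\dots,j_k$ independently and uniformly from $A$, and put $G=\sum_{i=0}^kG_{j_i}$.

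By Sylvester's law of inertia, $\operatorname{pos}(2G_{j_0}-G)$ is the number of eigenvalues of $(G^+)^{1/2}G_{j_0}(G^+)^{1/2}$ above $1/2$. It is therefore at most $2\operatorname{tr}(G_{j_0}G^+)$. The $k+1$ traces $\operatorname{tr}(G_{j_i}G^+)$ are exchangeable and sum to at most $d$. Hence
$$\frac1{|A|}\sum_{m\in A}\rho_m\le\frac d{|A|}+\frac{2d}{k+1}+k\bar s.$$
Take $k=\lceil\sqrt{d/\bar s}\rceil$. For the second claim, apply the first to $A=\{m:\rho_m>5\sqrt{\bar sd}\}$, if this set is nonempty.

**Part (b).** Take $A=[M]$. Restrict to the range of $G_{[M]}$ and whiten, so that $G_{[M]}/M=I$ and $0\preceq G_j\preceq BI$. This does not change $\nu_m$.

Since $e^{-u}\le1-u/2$ on $[0,1]$, a uniform $j$ satisfies $\mathbb Ee^{-G_j/B}\preceq(1-1/(2B))I$. Put $S=\sum_{i=1}^kG_{j_i}$. Applying (F3) repeatedly gives
$$\nu_m([M],k)\le\mathbb E\operatorname{pos}(BI-S)\le e\,\mathbb E\operatorname{tr}e^{-S/B}\le ed\,e^{-k/(2B)}.$$
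For $k=\lceil2B\ln(ed/s)\rceil$, this is at most $s$. ∎

### B.4 Proof of Theorem 3

**A code.** Let $q\ge1$ be an integer and $r=\max\{s,\lfloor sq/8\rfloor\}$, so that $sq/16\le r\le sq$. We construct words $w_1,\dots,w_M\in\mathbb Z_q^r$, any two of which agree in at most $s$ positions.

Add words in blocks $\{w+a\mathbf 1:a\in\mathbb Z_q\}$, truncating the last block. Words within a block agree nowhere. The list so far is closed under shifts, so it suffices to check $w$ against that list. If $r=s$, any $w$ works. Otherwise, a uniform $w$ agrees with a given word in more than $s$ positions with probability at most
$$\binom r{s+1}q^{-(s+1)}\le(e/8)^{s+1}<e^{-s}\le1/M.$$
A suitable $w$ therefore exists.

**The code design.** Let $h$ be a positive integer with $rqh\le d$. Index $rqh$ of the coordinates by $[r]\times\mathbb Z_q\times[h]$. Task $m$ observes each coordinate $(i,w_m(i),l)$ once, for $i\in[r]$ and $l\in[h]$.

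Suppose that $u$ is supported on the coordinates of task $m$, with at most one nonzero entry for each $i$. Put $\beta^\star=\beta_m=u$. For $j\ne m$, obtain $\beta_j$ from $u$ by setting to zero the coordinates that $j$ observes. This changes at most $s$ entries. Thus
$$\beta\in\Theta_s,\qquad\theta_m=X_mu,\qquad\theta_j=0\quad(j\ne m).\tag{1}$$

**The lower bound.** The minimax risk for the mean of $N(\theta,\sigma^2I_r)$ is $r\sigma^2$.

The identity designs are 1-balanced. The submodel with equal parameters gives $\mathcal R_m\ge d/M$. The submodel in which only the first $s$ entries of $\beta_m$ can be nonzero gives $\mathcal R_m\ge s$. This proves the theorem when $B<2$.

For $B\ge2$, use the code design with $h=1$ and $q=\lfloor\min\{B/2,\sqrt{d/s}\}\rfloor$. Each of the $rq\le d$ indexed coordinates is observed by at least $\lfloor M/q\rfloor\ge M/(2q)$ tasks, so the design is $B$-balanced. By (1),
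$$\mathcal R_m\ge r\ge\min\{Bs,\sqrt{sd}\}/64.$$
Choose whichever of the two designs gives the larger bound. ∎

### B.5 Proof of Theorem 4

**Part (a).** Center the balls at $\widetilde\theta=\mathrm{LS}_{[M]}(Y')$. Put $k=\min\{M,\lceil(td/\bar s^2)^{1/3}\rceil\}$, and partition the tasks into groups with sizes in $[k,2k)$.

For a task $m$ in group $A$, let $\check\theta=\mathrm{LS}_A(Y'')$ and $\ell_m=\ell_m(A)$. Write $\check\theta_m-\theta_m=\xi_m+b_m$ as in Lemma B.1. The vector $u_m=\theta_m-\widetilde\theta_m+b_m$ is independent of $\xi_m$. Consider the statistic
$$Q_m:=\|\check\theta_m-\widetilde\theta_m\|^2-2\ell_m=\|u_m\|^2+2\langle u_m,\xi_m\rangle+(\|\xi_m\|^2-2\ell_m).$$
By the Gaussian tail bound, (F2) and Lemma B.1, the following hold together with probability at least $1-3e^{-t}=1-\alpha$:
$$2\langle u_m,\xi_m\rangle\ge-4\sqrt t\|u_m\|,\qquad\|\xi_m\|^2-2\ell_m\ge-4\sqrt{\ell_mt},\qquad\|b_m\|^2\le C(k\bar s+t).$$
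The first two inequalities give $\|u_m\|^2\le2Q_m+8\sqrt{\ell_mt}+16t$. The ball with squared radius
$$C'\{(Q_m)_++\sqrt{\ell_mt}+k\bar s+t\}$$
is therefore honest, for a large enough absolute constant $C'$.

The decomposition of $Q_m$ also gives $\mathbb E(Q_m)_+\lesssim\mathbb E\|u_m\|^2+\sqrt{\ell_m}+1$. By Lemma B.1, the average of $\mathbb E\|u_m\|^2$ over tasks is $O(d/M+\bar s)$. The average of $\ell_m$ is at most $d/k$. The size is thus at most
$$C\{d/M+k\bar s+\sqrt{td/k}+t\}.$$
Substitute $k$, using $\sqrt{td/M}\le t+d/M$ if $k=M$.

**Part (b).** First take identity designs. We use two priors. Under the first, all parameters are equal and have law $N(0,I_d/M)$. Under the second, they are independent standard Gaussian vectors on the first $s$ coordinates.

The posterior of $\theta_m$ is a spherical Gaussian with total variance $v=d/(2M)$ or $v=s/2$, respectively. A set with squared diameter at most $cv$ has posterior mass at most $1/2$. Coverage of at least $3/4$ therefore forces $\operatorname{diam}(\mathcal C_m)^2>cv$ with probability at least $1/2$. This gives the terms $d/M$ and $s$, which suffice when $s^2>d$.

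When $s^2\le d$, use the code design with $q=\lfloor(d/s^2)^{1/3}\rfloor$ and $h=r$. Then $rqh\le d$ and $r\ge(sd)^{1/3}/32$. Fix $m$ and draw $u$ in (1) as follows. Independently for each $i$, choose $l\in[h]$ uniformly, and give that coordinate the value $\pm1/\sqrt2$ with a uniform sign.

Let $\bar{\mathbb P}$ be the resulting law of the data and $\mathbb P_0$ the law at $\beta=0$. With $u'$ an independent copy of $u$,
$$1+\chi^2(\bar{\mathbb P}\|\mathbb P_0)=\mathbb Ee^{\langle u,u'\rangle}=\Big(1+\frac{\cosh(1/2)-1}r\Big)^r<1.14.$$
Hence $\mathrm{TV}(\bar{\mathbb P},\mathbb P_0)<0.2$.

Under $\bar{\mathbb P}$, the set $\mathcal C_m$ contains one of the possible values of $X_mu$ with probability at least $3/4$. Under $\mathbb P_0$, it therefore contains both such a value and $0$ with probability at least $0.3$. Since $\|X_mu\|^2=r/2$, we get $\mathbb E_0\operatorname{diam}(\mathcal C_m)^2\ge0.15r$ for every $m$. Again choose the design giving the larger bound. ∎

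## Appendix C: Results on Contextual Bandits

Condition 2 gives $\mathbb E\langle x_{t,a},v\rangle^2\le4\|v\|^2$. Whichever arm is played, the absolute reward is bounded by $\sum_a|\langle x_{t,a},\beta_m\rangle|$ plus the absolute noise. We can therefore choose the constant in $H$ so that every reward satisfies $\mathbb E(|y|-H)_+^2\le1/(MT)$. We omit the task superscript when it is clear.

### C.1 Preliminaries

**Lemma C.1 (Regret in one epoch).** Consider the rounds of an epoch in which task $m$ runs SquareCB, and let $r_t$ be its instantaneous regret. The initial $\sigma$-field may include all contexts of the epoch. For any initially measurable law $\pi'$, put
$$\mathcal E_m=\Lambda\,\mathrm{KL}(\pi'\|\pi)+\sum_{t,a}\mathbb E_t\int\{f(x_{t,a})+\langle x_{t,a},b-\beta_m\rangle\}^2\pi'(db).$$
Then
$$\sum_t\mathbb E_tr_t\lesssim\tau/\gamma+\gamma(\mathcal E_m+\Xi_m),$$
where $\Xi_m\ge0$ and $\mathbb E\max_m\Xi_m\lesssim\Lambda^2$.

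*Proof.* We recall the argument of Foster and Rakhlin (2020). Let $p_a$ be the action probabilities, $\mu_a$ the mean rewards, $*$ an optimal arm, and $S=\sum_ap_a(\widehat y_a-\mu_a)^2$. The expected regret equals
$$\sum_ap_a(\widehat y_{\widehat a}-\widehat y_a)+\sum_ap_a(\widehat y_a-\mu_a)+(\mu_*-\widehat y_*)-(\widehat y_{\widehat a}-\widehat y_*).$$
The first three terms are at most $K/\gamma$, $1/(2\gamma)+\gamma S/2$, and $1/(2\gamma p_*)+\gamma S/2$. Since $1/p_*\le K+\gamma(\widehat y_{\widehat a}-\widehat y_*)$, the total is at most $2K/\gamma+\gamma S$.

Sum over the rounds and apply Lemma A.3. Let $\Xi_m$ collect $H^2(\zeta_m)_+$ and the clipping terms. Its bound follows from $\mathbb E\max_m(\zeta_m)_+\le\ln(M+1)$ and the choice of $H$. ∎

Under a common law, let $\mathcal Q$ be the law of the context of a uniformly chosen arm. Write $\|\cdot\|_{\mathcal Q}$ for the norm of $L_2(\mathcal Q)$.

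**Lemma C.2 (Batch regression).** Let $N\le2MT$ independent pairs $(z_i,y_i)$ satisfy $z_i\sim\mathcal Q$ and $y_i=\langle z_i,v_i\rangle+N(0,1)$, with fixed $\|v_i\|\le1$. If $\bar v=N^{-1}\sum_iv_i$ is $u$-sparse, then
$$\mathbb E\|\mathrm{Fit}_u-\langle\cdot,\bar v\rangle\|_{\mathcal Q}^2\lesssim u\Lambda^2/N.$$

*Proof.* Let $\mathcal F_i$ contain the first $i$ shuffled pairs and their original indices. Let $\mathcal G_i$ add the $i$-th covariate to $\mathcal F_{i-1}$.

All covariates have the same law, so the next covariate is independent of its index. Hence $\mu_i=\langle z_i,\bar v_i\rangle$, where $\bar v_i$ is the mean of the parameters unused before step $i$. For $i\le\lceil N/2\rceil$, this is the mean of a uniform subset of size at least $N/2$. Thus $\mathbb E\|\bar v_i-\bar v\|^2\le2/N$.

Apply Lemma A.3, with $\pi'$ the point mass at the net point nearest to $\bar v$. The prediction functions $\widehat f_i$ satisfy $\sum_i\mathbb E\|\widehat f_i-\langle\cdot,\bar v\rangle\|_{\mathcal Q}^2\lesssim u\Lambda^2$. Convexity finishes the proof. ∎

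### C.2 Proof of Theorem 5

Use the natural filtration unless stated otherwise. Since $0\le r_t\le2\sum_a|\langle x_{t,a},\beta_m\rangle|$, we have $\mathbb E_tr_t\le C$, and $r_t-\mathbb E_tr_t$ is conditionally sub-Gaussian. Therefore
$$\mathbb E\max_m\sum_{t\le T}(r_t-\mathbb E_tr_t)\lesssim\sqrt{T\Lambda}.\tag{2}$$
In particular, every algorithm has regret $\widetilde O(T)$ under all three criteria.

With no explorers, $f=0$, $\pi=\mathrm{Unif}(\mathcal N_d)$ and $D=d$, Lemma C.1 and (2) give $\widetilde O(\sqrt{dT})$ under all three criteria.

It remains to attain the third term of $\Psi$. We may assume $d/M\le T\le dM^2$, since otherwise this term is not the minimum. Then $g_0:=(dM^2/T)^{1/3}$ lies in $[1,M]$, and
$$g_0T/M=\sqrt{dT/g_0}=(d/M)^{1/3}T^{2/3}.\tag{3}$$

**Part (a).** Use Construction I with $n=T$ and $D=gs+d/g$. Fix an epoch and a task $m\notin A$. Include its contexts for the epoch in the initial $\sigma$-field, and set
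$$W=\sum_{t,a}x_{t,a}x_{t,a}^\top,\qquad\Gamma=V^{-1/2}WV^{-1/2}.$$

Let $v_j$ be the net point nearest to $\beta_j-\beta_m$, and put $\eta_j=\beta_j-\beta_m-v_j$. Then
$$w:=V^{1/2}(\widehat b_v-\beta_m)=V^{-1/2}\Big(\sum_jZ_j^\top\varepsilon_j+\sum_jZ_j^\top Z_j\eta_j-\beta_m\Big).$$
The explorers' designs do not depend on any noise. Given these designs and $W$, the vector $w$ is therefore Gaussian with covariance at most $I$. The block matrix $V^{-1/2}[(Z_j^\top)_j,\ I]$ has operator norm one, so the mean of $w$ has squared norm at most $1+\sum_j\|Z_j\eta_j\|^2$. This quantity has expectation at most 5.

Write $\|u\|_W^2=u^\top Wu$, and choose $\pi'(db)\propto e^{-\|b-\beta_m\|_W^2/2}\pi(db)$. Keeping only component $v$ of the mixture and evaluating the Gaussian integral gives
$$\begin{aligned}\mathrm{KL}(\pi'\|\pi)+\tfrac12\int\|b-\beta_m\|_W^2\,d\pi'&=-\ln\int e^{-\|b-\beta_m\|_W^2/2}\,d\pi\\&\le g\ln|\mathcal N_{2s}|+\tfrac12\ln\det(I+\Gamma)+\tfrac12w^\top\Gamma(I+\Gamma)^{-1}w.\end{aligned}$$
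Since $\operatorname{tr}\{\Gamma(I+\Gamma)^{-1}\}\le\ln\det(I+\Gamma)$, we obtain
$$\mathbb E[\mathcal E_m\mid A]\lesssim gs\Lambda^2+\Lambda\,\mathbb E\Big[\ln\frac{\det(V+W)}{\det V}\,\Big|\,A\Big].\tag{4}$$
The right side does not depend on $\beta$. We may therefore take the supremum over $\beta$ for each task before averaging.

We now average (4) over $A$ and $m\notin A$, assuming $g<M$. If $g=M$, there is no such $m$.

Draw $g+1$ distinct tasks in uniformly random order. Let $S_i$ be the Gram matrix from $\tau$ rounds of uniform play on the $i$-th task. Adding a fixed positive semidefinite matrix increases $\ln\det$ less when the starting matrix is larger. By exchangeability, the expected increments of $\ln\det(I+S_1+\dots+S_i)$ are thus nonincreasing in $i$. By Jensen's inequality, they sum to at most $d\ln(1+4MT)$. The last one is therefore $O(d\Lambda/g)$.

Pad the epoch to $\tau$ rounds, which only increases $W$. Choose a uniform arm in each round and take the $K$ cyclic shifts of these choices. This writes $W$ as a sum of $K$ matrices, each having the same joint law with $V$ as $S_{g+1}$ has with $I+S_1+\dots+S_g$. By the same diminishing-increments property, the average log-determinant ratio in (4) is $O(Kd\Lambda/g)$.

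The average of (4) is thus $O(\Lambda^2D)$. Each task explores with probability $g/M$. Summing Lemma C.1 over the epochs gives
$$\frac1M\sum_mR_m\lesssim\frac{gT}M+\Lambda\sqrt{T(gs+d/g)}.$$
Take $g=\lfloor\min\{g_0,\sqrt{d/s}\}\rfloor$ and use (3).

**Parts (b) and (c).** Use Construction II with
$$D=ks+\frac Tn\Big(\frac dg+\frac sk\Big).$$
Write $\phi_j=\langle\cdot,\beta_j\rangle$, $\bar\phi=g^{-1}\sum_{j\in A}\phi_j$, and $\chi_j=\widehat\psi_j-(\phi_j-\phi_{j_0})$. Then
$$f-\frac1k\sum_i\phi_{j_i}=(\widehat\phi-\bar\phi)+\Big(\frac1k\sum_i\chi_{j_i}-\frac1g\sum_{j\in A}\chi_j\Big).$$
Given the exploration data, the last bracket is a centered mean of $k$ independent terms. Lemma C.2 therefore gives
$$\mathbb E\Big\|f-\frac1k\sum_i\phi_{j_i}\Big\|_{\mathcal Q}^2\le\mathbb E\|\widehat\phi-\bar\phi\|_{\mathcal Q}^2+\frac1{kg}\mathbb E\sum_{j\in A}\|\chi_j\|_{\mathcal Q}^2\lesssim\frac{\Lambda^2(d/g+s/k)}{\min\{n,\tau\}}.$$

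The vector $\beta_m-k^{-1}\sum_i\beta_{j_i}$ is $(k+1)s$-sparse and has norm at most 2. Let $\pi'$ be the point mass at its nearest net point. Then, for all $m$,
$$\mathcal E_m\lesssim ks\Lambda^2+\tau\Big\|f-\frac1k\sum_i\phi_{j_i}\Big\|_{\mathcal Q}^2.$$
The right side does not depend on $m$. Its expectation is $O(\Lambda^2D)$, because $\tau/\min\{n,\tau\}\le T/n$. Lemma C.1 and (2) now give
$$R_m\lesssim gn/M+\Lambda\sqrt{TD},\qquad\mathbb E\max_m\mathrm{Reg}_m\lesssim n+\Lambda\sqrt{TD}.$$

For (b), take $n=T$, $k=1$ and $g=\lfloor g_0\rfloor$, and use (3).

For (c), take $g=M$ and $n=\lceil s^{2/5}T^{3/5}+(d/M)^{1/3}T^{2/3}\rceil$. If $n>T$, the bound $\widetilde O(T)$ suffices. Otherwise, take $k=\lceil\sqrt{T/n}\rceil$. Then
$$\sqrt{TD}\lesssim s^{1/2}T^{3/4}n^{-1/4}+T\sqrt{d/(Mn)}\lesssim n.\qquad∎$$

### C.3 Proof of Theorem 6

In all instances below, arm 1 has context zero and the remaining arms share a context. A *pull* is a choice of any arm other than arm 1. One task is the *target*, and the others are *helpers*.

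The law $\mathcal D^\circ$ satisfies Condition 2. Indeed, if $a^2+b^2=1$ and $Z\sim N(0,1)$, then $\mathbb Ee^{(a+bZ)^2/4}\le\sqrt2e^{1/4}<2$.

**Lemma C.3 (Information and regret).** Suppose that a pull by the target has mean reward $\langle z_t,\vartheta\rangle$, where $z_t\sim N(0,I_r)$ and $\vartheta$ is uniform on $\{\pm\Delta\}^r$. Let $\mathcal H$ be the full history, including the algorithm's randomness. If $I(\vartheta;\mathcal H)\le r/8$, then the target's expected regret is at least $T\Delta\sqrt r/6$.

*Proof.* Let $\bar\vartheta_t$ be the posterior mean before round $t$. Pinsker's inequality and independence of the coordinates give
$$\mathbb E\|\bar\vartheta_t\|^2\le2\Delta^2\sum_iI(\vartheta_i;\mathcal H)\le2\Delta^2I(\vartheta;\mathcal H)\le r\Delta^2/4.$$
The new contexts are independent of $\vartheta$ and the past. The target's expected reward is therefore at most
$$\mathbb E\langle z_t,\bar\vartheta_t\rangle_+=\mathbb E\|\bar\vartheta_t\|/\sqrt{2\pi}\le\Delta\sqrt r/(2\sqrt{2\pi}).$$
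The optimal expected reward is $\Delta\sqrt r/\sqrt{2\pi}$. ∎

In Steps 1 and 2, we bound $I(\vartheta;\mathcal H)$ by the average relative entropy to the experiment with $\vartheta=0$. By the chain rule, this is half the expected sum of squared changes in the observed mean rewards. The target's own rewards contribute at most $Tr\Delta^2/2$.

**Step 1: Uninformative helpers.** Suppose that the helpers' rewards do not depend on $\vartheta$. Taking $\Delta^2=\min\{1/(4T),1/r\}$ in Lemma C.3 gives regret at least $c\min\{T,\sqrt{rT}\}$. We use this in two ways.

Under $\mathcal D^\circ$, take $r=\min\{s,d-1\}$ and $\beta_m=(0,\vartheta,0)$, and set all other parameters to zero. This gives $R_m\ge c\min\{T,\sqrt{sT}\}$ for every $m$.

If $s\ge\ln M$, use the code design with $h=1$ and $q=\lfloor\sqrt{d/s}\rfloor$. Let the nonzero context of each task be standard Gaussian on that task's coordinates. The parameters in (1) give
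$$R_m\ge c\min\{T,(sd)^{1/4}\sqrt T\}\qquad\text{for every }m.$$

**Step 2: Costly help.** Use $\mathcal D^\circ$. Put $R=M^{-1}\sum_jR_j$, and choose a target with $R_m\le R$. Set $r=d-1$ and
$$\beta_m=(0,\vartheta),\qquad\beta_j=\beta^\star=(-1/2,\vartheta)\quad(j\ne m).$$
Let $\omega=4\sqrt\Lambda$, and choose $\sigma:=\Delta\sqrt r$ by
$$\sigma^2=\min\Big\{\frac1{16\omega^2},\ \frac r{8(T+2\omega^2MR)}\Big\}.$$
These parameters satisfy Condition 2.

A helper's pull with $|\langle z,\vartheta\rangle|\le\omega\sigma$ has regret at least $1/4$. The expected number of such pulls is thus at most $4MR$. The helpers' other contexts contribute at most $MT\sigma^2\,\mathbb E[Z^2;|Z|>\omega]\le\sigma^2$ to the expected sum of $\langle z,\vartheta\rangle^2$. Hence
$$I(\vartheta;\mathcal H)\le\tfrac12\sigma^2(T+4\omega^2MR+1)\le r/8.$$
Lemma C.3 gives $R\ge T\sigma/6$. Solving for $R$,
$$R\ge c\min\Big\{\frac T{\sqrt\Lambda},\ \sqrt{dT},\ \Big(\frac{dT^2}{M\Lambda}\Big)^{1/3}\Big\}=\widetilde\Omega(\Psi(0)).$$

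Since $\Psi(u)\le\min\{T,\sqrt{dT},u\}+\Psi(0)$, Steps 1 and 2 prove (b). They also prove (a), by choosing the family of laws that gives the larger bound.

**Step 3: Short explorations.** Let $R^*=\sup_\beta\mathbb E\max_m\mathrm{Reg}_m$ under $\mathcal D^\circ$. Part (b) also bounds $R^*$ from below, and this proves (c) when $T<s$. For $T\ge s$, it remains to show that $R^*=\widetilde\Omega(U)$, where
$$U:=\min\{\sqrt{dT},\ s^{2/5}T^{3/5}\}\in[s,T].$$

Set $n=\lceil U\rceil$. We may assume $R^*\le10^{-4}n$. Define
$$r=\min\{d-1,\lfloor U^2/T\rfloor\},\qquad\kappa=C_1n\Lambda,\qquad p=\lceil9\Lambda\rceil,\qquad\Delta=\frac\eta{\Lambda^{5/2}\sqrt T}.$$
Here $C_1$ is a large constant, and $\eta$ is a small constant chosen after $C_1$. We have $U^2/(2T)\le r\le U$.

The number $\epsilon:=p^2\Delta\sqrt\kappa$ satisfies $\epsilon\le C\eta\sqrt{U/T}$, so $r\epsilon\le C\eta U^{5/2}T^{-3/2}\le C\eta s$. We can therefore arrange that
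$$\epsilon\le1,\qquad r\epsilon\le e^{-10}s,\qquad T\Delta^2\le\frac18,\qquad r\Delta^2+\frac s\kappa\le\frac1{256\Lambda}.\tag{5}$$

*The prior.* Take $\lambda_\pm$ from Lemma A.4 with $h=\kappa^{-1/2}$. Draw $\vartheta$ uniformly from $\{\pm\Delta\}^r$. Given $\vartheta$, draw $\vartheta_{j,i}\sim\lambda_{\operatorname{sign}(\vartheta_i)}$ independently for $j\ge2$ and $i\le r$. Writing $\vartheta^{(j)}=(\vartheta_{j,i})_{i\le r}$, set
$$\beta_1=(0,\vartheta,0),\qquad\beta_j=(-1/2,\vartheta^{(j)},0),\qquad\beta^\star=(-1/2,\vartheta,0).$$
From now on, $z$ denotes the $r$ relevant coordinates of a context. Consider four events.

1. Every helper has $\|\vartheta^{(j)}-\vartheta\|_0\le s$. This fails with probability at most $M\{er\epsilon/(s+1)\}^{s+1}\le10^{-4}$. When it holds, (5) gives $\|\vartheta^{(j)}\|^2\le1/(256\Lambda)$, and Condition 2 holds.
2. Every helper context has $|\langle z,\vartheta^{(j)}\rangle|\le1/4$. Given event 1, this fails with probability at most $2MTe^{-8\Lambda}\le10^{-4}$.
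3. For each helper and each set of at most $n$ rounds, $\sum zz^\top\preceq\kappa I$. By (F1) and a union bound over at most $MT^n$ sets, this fails with probability at most $10^{-4}$ when $C_1$ is large.
4. We have $\max_j\mathrm{Reg}_j\le n/4$. Given event 1, this fails with probability at most $4\cdot10^{-4}$, by Markov's inequality.

Let $E$ be their intersection, so that $\mathbb P(E^c)\le10^{-3}$. On $E$, each helper pulls at most $n$ times, and the Gram matrix of its pulls is at most $\kappa I$.

Define a *capped* algorithm. It follows the original one until some helper's proposed pull would violate this Gram bound. From that round on, all tasks play arm 1. The two algorithms coincide on $E$.

*Simulating the helpers.* Given the parameters, let $W_j\sim N(\vartheta^{(j)},I/\kappa)$ independently. We claim that the helpers' rewards in the capped algorithm can be generated from $W=(W_j)_{j\ge2}$, with no other access to the parameters.

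For helper $j$, maintain a matrix $\Sigma$ and a vector $S$. Given the parameters and the history, $S$ has law $N(\Sigma\vartheta^{(j)},\Sigma)$, independently across helpers. Start from $\Sigma=\kappa I$ and $S=\kappa W_j$.

At a pull with context $z$, the cap ensures that $\Sigma':=\Sigma-zz^\top\succeq0$. Consider independent variables
$$y\sim N(\langle z,\vartheta^{(j)}\rangle,1),\qquad S'\sim N(\Sigma'\vartheta^{(j)},\Sigma').$$
The statistic $S'+zy$ has law $N(\Sigma\vartheta^{(j)},\Sigma)$. It is sufficient, because the likelihood ratio against $\vartheta^{(j)}=0$ is
$$\exp\big(\langle\vartheta^{(j)},S'+zy\rangle-\tfrac12\vartheta^{(j)\top}\Sigma\vartheta^{(j)}\big).$$
We can thus sample $(y,S')$ conditionally on $S'+zy=S$ without knowing $\vartheta^{(j)}$. Report the reward $y-1/2$ and continue with $(\Sigma',S')$. The claim follows by induction.

*Bounding the information.* The mutual information between a uniform bit and an observation is at most the total variation distance between the two conditional laws. The coordinates are independent, and the helpers are independent given $\vartheta$. Lemma A.4 therefore gives
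$$I(\vartheta;W)\le Mr(p!)^{-1/2}\le r/16.$$
Given $W$, only the target's rewards depend on $\vartheta$, so
$$I(\vartheta;\mathcal H\mid W)\le Tr\Delta^2/2\le r/16.$$
By Lemma C.3, the capped algorithm has expected regret at least $T\Delta\sqrt r/6$ on the target.

The event $E$ contributes at most $R^*$ to this expectation. The target's instantaneous regret is at most $|\langle z_t,\vartheta\rangle|$, so by Cauchy–Schwarz, $E^c$ contributes at most $T\Delta\sqrt r\cdot10^{-3/2}$. Hence
$$R^*\ge T\Delta\sqrt r/8\ge cU\Lambda^{-5/2}.$$
Together with Step 2, this proves (c). ∎
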